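# Off-Policy Reinforcement Learning with Gaussian Processes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowdhary et al. guarantee convergence of fitted Q-iteration with a Gaussian process (GP-FQI) by taking the noise parameter $\omega^2$ as large as $2N$ for $N$ samples. We show that the exact worst-case threshold is $\gamma^2N/4$, and that it disappears when the transitions have a bounded density covered by the data. For standard universal kernels, every $\omega^2$ between a negative power of $N$ and a small multiple of $N$ then makes the unmodified iteration stable for large $N$. Its error is at most a constant times that of supervised GP regression on $Q^*$, plus $O(1/N)$. If the GP is sparse, or optimal actions are almost everywhere unique, the iterates converge to a unique fixed point at any geometric rate above $\gamma$. We also prove that online GPQ with the exact GP converges almost surely to $Q^*$ for every $\omega^2>0$. No Bellman completeness, realizability or smoothness of the MDP is assumed.

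## 1 Introduction

Gaussian processes (GPs) let a reinforcement learning (RL) agent build its features from data. Chowdhary, Liu, Grande, Walsh, How and Carin [4] used them off-policy, in a batch algorithm called GP-FQI and in an online algorithm called GPQ. Their main theorem makes the batch update a contraction by raising the noise parameter $\omega^2$ to a level that can approach $2N$.

Such regularization leaves a permanent bias. With one state, unit reward and unit prior variance, the fixed point is $1/(1-\gamma+\omega^2/N)$, while the true value is $1/(1-\gamma)$. The authors of [4] observed that small constant values of $\omega^2$ usually work, but their theorem does not explain why.

This paper gives an explanation. Theorem 1 finds the exact threshold for arbitrary data. Theorem 2, the main result, shows that for sampled data with bounded transition densities, every fixed $\omega^2>0$ eventually works, and so do polynomially vanishing values. Theorem 3 shows that the admissible range cannot be extended to all multiples of $N$, and that the density assumption cannot be dropped. Theorem 4 proves convergence of online GPQ without the matrix inequality required in [4].

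## 2 Background

### 2.1 Reinforcement Learning

Consider an MDP with Borel state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and
$$Mf(s)=\max_a f(s,a),\qquad f_\pi(s)=f(s,\pi(s)),\qquad Pv(z)=\int v\,dP(\cdot\mid z).$$
The optimal Q-function is $Q^*$. We write $V^*=MQ^*$ and $\Delta=V^*-Q^*$. Greedy policies break ties in a fixed order.

The data are transitions $(z_t,r_t,s_t')$, the first $t$ of which generate $\mathcal F_t$. Except in Section 3.1, there is a probability measure $\nu$ on $\mathcal S$, and $\mu$ is its product with counting measure on $\mathcal A$. We use the following assumptions, with a constant $C\ge1$ and an integer $\ell\ge1$.

**(A1) Bounded density.** $P(\cdot\mid z)\le C\nu$ for every $z$.

**(A2) Coverage.** For $t>\ell$ we have $C^{-1}\mu\le\Pr(z_t\in\cdot\mid\mathcal F_{t-\ell})\le C\mu$, and given $\mathcal F_{t-1}$ and $z_t$, the pair $(r_t,s_t')$ is drawn from the MDP at $z_t$.

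Independent samples are allowed. So is a single trajectory under any history-dependent $\epsilon$-greedy rule with fixed $\epsilon>0$, if the transition density is bounded above and below. An example is motion in a box with bounded measurable drift, isotropic Gaussian noise and clipping at the walls.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ or $L^2(\nu)$. Then $\|M|f|\|\le\|f\|$, and (A1) gives $\|Pv\|_\infty\le\sqrt C\|v\|$.

### 2.2 Related Work

Zhang, Yao and Whiteson [20] and Yang, Lim and Lee [18] stabilize linear Q-learning with a sufficiently large ridge penalty. In our normalization this means $\omega^2$ of order $N$. The ridge estimate in the first half of Theorem 1 is standard and also underlies [20]. Manek and Kolter [11] showed that regularization can itself cause divergence, an effect we use in Theorem 3. Other methods force contraction by averaging [8] or by normalizing the regression weights [9], which changes the estimator.

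Finite-sample analyses of FQI [13], including kernel versions [6, 10, 19], bound the error of bounded or clipped iterates after finitely many steps. They do not show that the iteration on a fixed batch converges. Xie and Jiang [17] avoid completeness under coverage of the type (A1)–(A2), using a tournament algorithm. The closest recent convergence result is by van der Laan and Kallus [16]. It uses occupancy reweighting, annealing, realizability, fresh batches and, for the hard maximum, a polynomial margin condition. We need none of these, but we do need a rich kernel and (A1).

For online learning, the condition in [4] is modeled on that of Melo et al. [12] and ties the sampling policy to the greedy one. Theorem 4 has no such condition.

Several ideas in our proofs are borrowed. Compactness turns pointwise approximation of an operator into approximation in norm [2]. Our uniform law combines chaining in the manner of Rudelson and Vershynin [14], Zhang's perceptron covers [21], and an exponential supermartingale of the kind used in [3, 5]. Lemma 2 is an elementary case of a bracketing theorem of Adams and Nobel [1].

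### 2.3 Gaussian Processes

Let $k$ be a kernel on $\mathcal Z$ with $k(z,z)\le k_{\max}$, reproducing kernel Hilbert space $H$, and features $\phi(z)=k(z,\cdot)$. Fix a tolerance $\beta\ge0$. As in [4], $z_t$ joins the dictionary when the squared distance from $\phi(z_t)$ to the span of the current dictionary exceeds $\beta$. Let $H_N$ be this span after $N$ samples.

On $\mathbb R^N$ put $\langle x,y\rangle_N=N^{-1}\sum_t x_ty_t$, with norm $|\cdot|_N$. A function $f$ on $\mathcal Z$ is identified with the vector $(f(z_t))_t$. For $v$ on $\mathcal S$ we write $v'=(v(s_t'))_t$. The GP mean for labels $y$ is the linear map
$$Sy=\arg\min_{f\in H_N}\ |f-y|_N^2+\tau\|f\|_H^2,\qquad \tau=\omega^2/N. \tag{1}$$
For $\beta=0$ this is the exact posterior mean. For $\beta>0$ it is the projected-process mean [15], which uses all $N$ samples.

Define $\|f\|_\tau^2=\|f\|^2+\tau\|f\|_H^2$. Our assumption on the kernel is the following.

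**(A3) Kernel.** $\mathcal S\subset\mathbb R^d$ is compact, $\phi$ is Hölder continuous in $s$, and $H$ is dense in $L^2(\mu)$. For some $\alpha\in(0,1)$,
$$\|f\|_\infty^2\le C\tau^{-\alpha}\|f\|_\tau^2\qquad(f\in H,\ 0<\tau\le1).$$

The inequality is a standard embedding condition [7]. Suppose $\nu$ dominates a multiple of Lebesgue measure on a box, and each action has its own GP. By the Gagliardo–Nirenberg inequality, a Matérn kernel of Sobolev order $m>d/2$ satisfies (A3) with $\alpha=d/(2m)$. The Gaussian kernel satisfies it for every $\alpha\in(0,1)$.

Under (A3) with $\beta>0$, the dictionary eventually stops growing, because its features are $\sqrt\beta$-separated points of a compact set.

## 3 Batch Off-Policy RL with a GP

GP-FQI applies the map
$$\hat TQ=S\big(r+\gamma(MQ)'\big)$$
repeatedly, always with the same $N$ transitions.

### 3.1 GP-FQI on Arbitrary Data

We start with an example. Take one action, two states, and $k=k_{\max}uu^\top$ with $u=(\gamma/2,1)^\top$. Let all $N$ transitions go from state 1 to state 2 with reward 1, and let $\beta=0$. The iterates satisfy
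$$Q_{n+1}(2)=g\,\big(\gamma^{-1}+Q_n(2)\big),\qquad g=\frac{\gamma^2/2}{\gamma^2/4+\tau/k_{\max}}. \tag{2}$$
They diverge from $Q_0=0$ whenever $g\ge1$. No data set is worse than this one.

**Theorem 1.** *If $\omega^2>\gamma^2Nk_{\max}/4$, then for every kernel, tolerance and set of $N$ transitions, $\hat T$ is a contraction of $H$. If $0<\omega^2\le\gamma^2Nk_{\max}/4$, then GP-FQI diverges for some kernel and data set.*

*Proof.* For $f=Sy$, the normal equation gives
$$\tau\|f\|_H^2=\langle y,f\rangle_N-|f|_N^2\le\tfrac14|y|_N^2.$$
The labels produced by $Q$ and $\tilde Q$ differ by at most $\gamma\sqrt{k_{\max}}\|Q-\tilde Q\|_H$. So $\hat T$ has Lipschitz constant at most $\gamma\sqrt{k_{\max}/(4\tau)}$. The second claim follows from (2). □

The Gaussian kernel is almost as bad in high dimension. Place the inputs on the $N$ coordinate axes of $\mathbb R^N$, each with kernel value $b$ at the origin, and let every successor be the origin. The gain becomes
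$$g=\frac{\gamma Nb}{1+(N-1)b^2+\omega^2}.$$
With $b=\gamma/2$ there is divergence for all $\omega^2\le\gamma^2N/4-1$.

This example also limits the data-dependent choice $\omega^2=2(\|K(Z,Z)\|_\infty-k_{\max})$ of [4], where $K(Z,Z)$ is the Gram matrix. With $b=N^{-1/2}$ that choice gives $g>\gamma\sqrt N/4$. Its proof tacitly requires the successor pairs to be among the training inputs.

### 3.2 GP-FQI on Sampled Data

We compare GP-FQI with the supervised estimator that receives unbiased labels for $Q^*$:
$$Q^\circ=S\big(r+\gamma(V^*)'\big),\qquad \mathcal E=\|Q^\circ-Q^*\|+\big|(M|Q^\circ-Q^*|)'\big|_N.$$
Given $\rho\in(\gamma,1)$, put $\delta=(\rho/\gamma-1)/\sqrt{|\mathcal A|}$ and
$$|f|_P=\|PM|f|\|_\infty,\qquad \|f\|_*=|f|_P+\delta\|f\|_\tau.$$
The seminorm $|\cdot|_P$ satisfies $|f|_P\le\min(\|f\|_\infty,\sqrt C\|f\|)$. Hence
$$\delta\|f\|_\tau\le\|f\|_*\le(\sqrt C+\delta)\|f\|_\tau. \tag{3}$$

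**Theorem 2.** *Assume (A1)–(A3). Fix $\rho\in(\gamma,1)$, $0<\kappa<1/\alpha-1$ and $\varepsilon>0$. There are constants $\tau_0>0$ and $L=L(C,|\mathcal A|,\gamma,\rho)$ with the following property. For each $\beta\in[0,\tau_0]$, almost surely for all large $N$, the statements below hold simultaneously for all*
$$N^{-\kappa}\le\omega^2\le\tau_0N.$$

*(a) We have $\mathcal E\le\varepsilon$, and for all $Q_0\in H$ and $n\ge0$,*
$$\|\hat T^nQ_0-Q^*\|\le L\big(\rho^n\|Q_0-Q^\circ\|_\tau+\mathcal E+1/N\big).$$

*(b) If $\beta>0$ or $\mathcal S$ is finite, then $\hat T$ is a $\rho$-contraction of $(H_N,\|\cdot\|_*)$.*

*(c) If the optimal action is unique at $\nu$-almost every state, then $\hat T$ is a $\rho$-contraction of a closed $\|\cdot\|_*$-ball that every orbit enters.*

*In cases (b) and (c), $\hat T$ has a unique fixed point, and every orbit converges to it uniformly with error $O(\rho^n)$.*

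In particular, take the exact GP with any fixed $\omega^2>0$. Since $\varepsilon$ is arbitrary,
$$\lim_{N\to\infty}\ \limsup_{n\to\infty}\|\hat T^nQ_0-Q^*\|=0\quad\text{almost surely.}$$

The proof rests on the fact that regression acts almost as the identity on functions of the form $Pv$, although it can amplify other inputs. To state this, put $\tau_N=N^{-1-\kappa}$ and
$$D(f,g)=\|f-g\|+\sqrt\tau\|f\|_H\qquad(f\in H,\ g\in L^2(\mu)).$$
This is a norm on pairs, and $\|f\|_\tau\le D(f,0)\le\sqrt2\|f\|_\tau$. The next two lemmas are proved in Appendix B.1.

**Lemma 1.** *Assume (A1)–(A3). For each $\eta>0$ there are $\tau_0,\sigma\in(0,1)$, independent of $\ell$, with the following property. Fix $\beta\le\tau_0$ and a finite set $\Pi$ of policies. Almost surely, for all large $N$, all $\tau\in[\tau_N,\tau_0]$ and all $f\in H$:*

*(i) $|(M|f|)'|_N\le\sqrt{2C}\|f\|_\tau$, and $\|Sy\|_\tau\le\sqrt{2C}|y|_N$ for all $y$.*

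*(ii) $D(Q^\circ,Q^*)+\mathcal E\le\eta$.*

*(iii) $D(Sv',Pv)\le\eta\|f\|_\tau$ if $v=f_\pi$ with $\pi\in\Pi$. The same holds if $v=M(Q^*+f)-V^*$ and $\|f\|_\tau\ge1/N$.*

*(iv) $D(Sy,0)\le\eta\|f\|_\tau$ if $y$ has at most $\sigma N$ nonzero entries and $|y_t|\le2M|f|(s_t')$ for all $t$.*

**Lemma 2.** *Let $E$ be a finite-dimensional space of bounded measurable functions on a finite measure space, and let $\varepsilon>0$. There are finitely many pairs $(\xi,F)$, each consisting of a measurable function and a set of measure at most $\varepsilon$, such that every $g\in E$ satisfies $\operatorname{sgn}g=\xi$ outside $F$ for one of the pairs.*

*Proof of Theorem 2.* Apply Lemma 1 with $\eta\le\varepsilon$ small enough that $2\eta(\sqrt C+\delta)\le\delta$. For $f,g\in H$ we have the implication
$$|v|\le M|f|\ \text{ and }\ D(g,Pv)\le2\eta\|f\|_\tau\quad\Longrightarrow\quad\gamma\|g\|_*\le\rho\|f\|_*. \tag{4}$$
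Indeed, $\|Pv\|_\infty\le|f|_P$, so
$$|g|_P\le|f|_P+2\eta\sqrt C\|f\|_\tau,\qquad \|g\|_\tau\le\sqrt{|\mathcal A|}\,|f|_P+2\eta\|f\|_\tau.$$
Thus $\|g\|_*\le(\rho/\gamma)|f|_P+\delta\|f\|_\tau$, which gives (4).

*Part (a).* For $Q\in H$ put $f=Q-Q^\circ$ and $v=M(Q^*+f)-V^*$. Then $|v|\le M|f|$, and $MQ-V^*=v+w$ with $|w|\le M|Q^\circ-Q^*|$. Therefore
$$\hat TQ-Q^\circ=\gamma Sv'+\gamma Sw'.$$
Let $L_0=\sqrt{2C}(\sqrt C+\delta)$. By (i) and (3), $\|Sw'\|_*\le L_0\mathcal E$. If $\|f\|_\tau\ge1/N$, then (iii) and (4) give $\gamma\|Sv'\|_*\le\rho\|f\|_*$. Otherwise (i) gives $\|Sv'\|_*\le L_0\sqrt{2C}/N$. With $L_1=L_0\sqrt{2C}$, in both cases
$$\|\hat TQ-Q^\circ\|_*\le\rho\|Q-Q^\circ\|_*+L_1(\mathcal E+1/N). \tag{5}$$
Iterating (5) and using (3) and (ii) proves (a).

*A criterion for contraction.* Call a policy *close to $\Pi$* if it agrees with some $\pi_0\in\Pi$ at $s_t'$ for all but $\sigma N$ indices $t\le N$. For such a policy $\pi$, (iii) and (iv) give $D(Sf_\pi',Pf_{\pi_0})\le2\eta\|f\|_\tau$. By (4), $\gamma\|Sf_\pi'\|_*\le\rho\|f\|_*$.

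Now let $f=Q-\tilde Q$, and let $\pi_x$ be greedy for $\tilde Q+xf$. The function $x\mapsto M(\tilde Q+xf)(s)$ is piecewise linear with slope $f_{\pi_x}(s)$, so
$$\hat TQ-\hat T\tilde Q=\gamma\int_0^1Sf_{\pi_x}'\,dx.$$
Hence $\hat T$ is $\rho$-Lipschitz on any convex subset of $H$ whose greedy policies are all close to $\Pi$.

To verify closeness we use the martingale strong law. For each fixed Borel set $F$, it gives almost surely
$$\limsup_N N^{-1}\#\{t\le N:s_t'\in F\}\le C\nu(F). \tag{6}$$

*Part (b).* Fix $m$ and condition on $\mathcal F_m$. Then $H_m$ is a fixed finite-dimensional space, and (A2) holds with $\ell+m$ in place of $\ell$.

A greedy policy is determined by the signs of the differences $Q(\cdot,a)-Q(\cdot,b)$. Apply Lemma 2 to the span of these differences for $Q\in H_m$, with accuracy $\sigma/(2C|\mathcal A|^2)$. We obtain finitely many pairs $(\pi_0,F)$ with $\nu(F)\le\sigma/(2C)$, such that each greedy policy of $H_m$ equals one of the $\pi_0$ outside the corresponding $F$.

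Let $\Pi$ consist of these $\pi_0$. By (6), for large $N$ all greedy policies of $H_m$ are close to $\Pi$, so $\hat T$ is $\rho$-Lipschitz on $H_m$. Almost surely this holds for every $m$. The dictionary stops growing, so for some $m$ we have $H_N=H_m$ for all $N\ge m$. This proves (b).

*Part (c).* Take $\Pi=\{\pi^*\}$, where $\pi^*$ is greedy for $Q^*$. Choose $\chi>0$ so that
$$F=\{s:\Delta(s,a)\le\chi\text{ for some }a\ne\pi^*(s)\}$$
has $\nu(F)\le\sigma/(4C)$. Define $R$ by $\sqrt{2C}R/\delta=\chi\sqrt\sigma/8$, and let $U=\{Q\in H:\|Q-Q^\circ\|_*\le R\}$. Keeping $\sigma$ fixed, use (ii) to reduce $\tau_0$ so that eventually
$$\mathcal E\le\chi\sqrt\sigma/8,\qquad L_1(\mathcal E+1/N)\le(1-\rho)R/2.$$
By (5), $U$ is invariant and every orbit enters it.

For $Q\in U$, (i) gives $|(M|Q-Q^*|)'|_N\le\chi\sqrt\sigma/4$. Outside $F$, the greedy action of $Q$ can differ from $\pi^*$ only where $M|Q-Q^*|>\chi/2$. By Chebyshev's inequality, this happens for at most $\sigma N/4$ indices. By (6), eventually at most $\sigma N/2$ successors lie in $F$. So all greedy policies of $U$ are close to $\Pi$, which proves (c).

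The final assertion follows from Banach's theorem, since $\hat T$ maps $H$ into $H_N$ and $\|\cdot\|_*$ is equivalent to $\|\cdot\|_H$. □

### 3.3 Limits of the Guarantee

**Theorem 3.** *There are examples with one action, independent samples from $\nu$, $\beta=0$ and $k_{\max}\le1$ that have the following properties.*

*(a) Given a compact interval $I\subset(0,\gamma^2/4)$, (A1)–(A3) hold, and almost surely for all large $N$, GP-FQI diverges whenever $\omega^2/N\in I$.*

*(b) (A2) and (A3) hold with $\alpha=1/2$, and $\nu P^n\le C\nu$ for all $n$. Yet for each $\kappa\in(0,1)$, almost surely for all large $N$, GP-FQI diverges whenever $N^{-\kappa}\le\omega^2\le\gamma^2N/32$.*

*Proof.* (a) Take two states, both moving to state 2 with reward 1. Let $\nu=(1-q,q)$ and $K=uu^\top+\zeta e_1e_1^\top$, where $u=(\gamma/2,1)^\top$. If the empirical frequencies are $p$, the recursion in (2) holds with gain
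$$g(p,\tau)=\gamma\,e_2^\top K\big(\operatorname{diag}(p)K+\tau\,\mathrm{Id}\big)^{-1}p.$$
At $\zeta=0$ and $p=(1,0)$, this exceeds 1 for all $\tau\in I$. By continuity and compactness, there are small $\zeta,q>0$ such that $g>1$ for all $\tau\in I$ and all $p$ in a neighborhood of $(1-q,q)$ in $\mathbb R^2$. Since $K$ is invertible and $\nu$ has full support, the assumptions hold. The strong law finishes the proof.

(b) Take $I=[\gamma^2/32,\gamma^2/8]$ and form copies $j=1,2,\dots$ of the example in (a). Copy $j$ has states $\frac34 2^{-j}$ and $2^{-j}$, mass $2^{-j}$ and kernel $2^{-j}K$. Different copies are orthogonal. Add the state $0$, with zero mass, zero feature and an arbitrary transition.

Then $\phi$ is $\frac12$-Hölder, $H$ is dense, and $\nu P^n\le\nu/q$. On copy $j$ we have both $f^2\le2^{-j}\|f\|_H^2$ and $f^2\le2^j\|f\|^2/\min(q,1-q)$. The geometric mean of these bounds gives (A3) with $\alpha=1/2$.

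The iteration acts separately on each copy. Its gain on copy $j$ is $g(p^{(j)},4^j\tau)$, where $p^{(j)}$ is $2^j$ times the vector of empirical frequencies of that copy. For each $\tau$ in the stated range, some $j\ge1$ has $4^j\tau\in I$, and then $2^j\le N^{(1+\kappa)/2}$. The expected counts in all such copies are at least a constant times $N^{(1-\kappa)/2}$. Chernoff's bound and the Borel–Cantelli lemma give $p^{(j)}\to(1-q,q)$ uniformly over them. So the gain on the chosen copy eventually exceeds 1. □

## 4 Online Learning with GPQ

Online GPQ keeps $\omega^2$ fixed and never revises a label. Writing $S_t$ for the map (1) after $t$ samples, it sets
$$Q_0=0,\qquad y_t=r_t+\gamma MQ_{t-1}(s_t'),\qquad Q_t=S_t(y_1,\dots,y_t).$$
As in the online theorem of [4], we take the sampling to be ergodic.

**(A4) Mixing.** There are a probability measure $\bar\mu$ and numbers $\psi(j)\to0$ such that $\Pr(z_t\in\cdot\mid\mathcal F_{t-j})$ is within $\psi(j)$ of $\bar\mu$ in total variation for all $t>j$.

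This holds for i.i.d. samples. For a trajectory of a fixed stationary policy it follows from (A2), which is then Doeblin's condition.

**Theorem 4.** *Assume (A1)–(A4), and let $\omega^2>0$ be arbitrary. If $\beta=0$, then $\|Q_t-Q^*\|\to0$ almost surely. More generally, for each $\varepsilon>0$ there is $\beta_0>0$ such that $\limsup_t\|Q_t-Q^*\|\le\varepsilon$ almost surely whenever $\beta\le\beta_0$.*

The proof, in Appendix B.2, shows that $Q_t$ tracks the average of the exact Bellman updates of its predecessors.

## 5 Conclusions

On arbitrary data, GP-FQI needs $\omega^2>\gamma^2Nk_{\max}/4$. With bounded transition densities, coverage and a rich kernel, any fixed $\omega^2>0$ eventually suffices, and the exact batch and online algorithms are both consistent.

The guarantees are asymptotic. The constant $\tau_0$ and the required sample size depend on how well $H$ approximates $Q^*$ and the transition density. For the exact GP on an infinite state space with ties on a set of positive measure, we prove the error bound (a) but not convergence to a single point. We do not claim that the lower endpoint $N^{-\kappa}$ is optimal. Online exploration that depends on $Q_t$, and deletion of dictionary points, are not covered.

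## Appendices

## A A Uniform Law for Products

A *process* is a sequence $u=(u_t)_{t\le N}$ in which $u_t$ is a measurable function of the first $t$ transitions. Its norm $\|u\|_\infty$ is the supremum over $t$ and over the data. We write $\mathbb E_t$ for expectation under the regular conditional law given $\mathcal F_t$.

Call a sequence of deterministic classes $\mathcal U_N$ of processes *thin* if there are $c>0$ and $c'\in(0,1)$ such that, for large $N$ and with $\Lambda=N^{c'}$:

- every $u\in\mathcal U_N$ has $\|u\|_\infty^2\le\Lambda$ and $\mathbb E_{t-\ell}u_t^2\le c$ for $\ell<t\le N$;
- for $1/N\le\varepsilon\le\sqrt\Lambda$, the class contains an $\varepsilon$-net for $\|\cdot\|_\infty$ with at most $\exp(c\Lambda/\varepsilon^2)$ elements.

Finite unions of thin classes are thin, and so is a single bounded process.

**Lemma 3.** *If $\mathcal U_N$ is thin, then almost surely*
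$$Z_N:=\sup_{u,w\in\mathcal U_N}\ \max_{n\le N}\ \frac1N\Big|\sum_{\ell<t\le n}\big(u_tw_t-\mathbb E_{t-\ell}[u_tw_t]\big)\Big|\longrightarrow0.$$

The omitted terms $t\le\ell$ contribute at most $\ell\Lambda/N\to0$ to an empirical average.

*Proof.* For a bounded process $h$, put $d_t=h_t-\mathbb E_{t-\ell}h_t$ and
$$G(h)=\max_{n\le N}\frac1N\Big|\sum_{\ell<t\le n}d_t\Big|,\qquad W(h)^2=\frac1N\sum_{\ell<t\le N}\big(h_t^2+\mathbb E_{t-\ell}h_t^2\big).$$
The elementary inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that
$$\exp\Big(\pm\theta\sum d_t-\tfrac{\theta^2}{2}\sum\big(d_t^2+\mathbb E_{t-\ell}d_t^2\big)\Big)$$
is a supermartingale along each residue class modulo $\ell$. Also $d_t^2+\mathbb E_{t-\ell}d_t^2\le3(h_t^2+\mathbb E_{t-\ell}h_t^2)$. By Ville's inequality, for fixed $\theta,x>0$, with probability at least $1-2\ell e^{-x}$,
$$G(h)\le\tfrac32\theta W(h)^2+\frac{\ell x}{\theta N}. \tag{7}$$

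Let $\varepsilon_j=2^{-j}\sqrt\Lambda$, and let $J=O(\log N)$ be the last index with $\varepsilon_J\ge1/N$. Let $u^j,w^j$ approximate $u,w$ in the $\varepsilon_j$-net, with $u^0=w^0=0$. Put $R=\sup_{u\in\mathcal U_N}W(u)$. The increment
$$h^j=(u^j-u^{j-1})w^j+u^{j-1}(w^j-w^{j-1})$$
takes at most $\exp(4c\,4^j)$ values and satisfies $W(h^j)\le6\varepsilon_jR$.

Set $a_N=\sqrt{\Lambda\log N/N}$. Apply (7) to every increment with $x=2\cdot4^j\log N$ and $\theta=a_N/\varepsilon_j^2$. For large $N$, the total failure probability is at most $2\ell JN^{-4}$, which is summable. Since $\|uw-u^Jw^J\|_\infty\le4/\sqrt N$, almost surely for large $N$,
$$Z_N\le Ja_N(54R^2+2\ell)+8/\sqrt N.$$
Finally $R^2\le2c+Z_N<\infty$ and $Ja_N\to0$. Rearranging gives $Z_N\to0$. □

Let $B_N=\{f\in H:\|f\|_{\tau_N}\le1\}$. It contains the unit ball of $\|\cdot\|_\tau$ for every $\tau\ge\tau_N$.

**Lemma 4.** *Assume (A1)–(A3), and fix a policy $\pi$ and $b\ge0$. Let $f$ range over $B_N$, and let $v$ range over*
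$$f_\pi,\qquad (M|f|-b)_+,\qquad M(f-\theta\Delta)\quad(0\le\theta\le N).$$
*Then the processes $f$, $|f|$, $v'$ and $v'-Pv$ form a thin class.*

*Proof.* Each $v$ satisfies $|v|\le M|f|$. For the last type this uses $\Delta\ge0$ and $\min_a\Delta(s,a)=0$. So all conditional second moments are at most $C$.

Put $\Gamma=CN^{\alpha(1+\kappa)}$, and note that $\alpha(1+\kappa)<1$. By (A3), evaluation at $z$ in $(H,\|\cdot\|_{\tau_N})$ has a representer $x_z$ of squared norm at most $\Gamma$. In particular $\|f\|_\infty^2\le\Gamma$.

Let $\varepsilon\ge N^{-2}$. Members of $B_N$ have Hölder constants $O(\tau_N^{-1/2})$. So there is a grid $\mathcal G\subset\mathcal Z$, of size polynomial in $N$, on which the sup distance between any two members is attained up to $\varepsilon/2$.

Given $f\in B_N$, start from $g=0$. While some $z\in\mathcal G$ has $|f(z)-g(z)|>\varepsilon/4$, add $\pm\varepsilon x_z/(4\Gamma)$ to $g$, with the sign of $f(z)-g(z)$. Each step lowers $\|f-g\|_{\tau_N}^2$ by at least $\varepsilon^2/(16\Gamma)$. There are therefore at most $(2|\mathcal G|+1)^{16\Gamma/\varepsilon^2}$ outcomes. Two functions with the same outcome are within $\varepsilon$ everywhere. Thus $B_N$ contains an $\varepsilon$-net of log-size $O(\Gamma\log N/\varepsilon^2)$.

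All the listed processes are Lipschitz in $(f,\theta)$ for the sup norm, with constants independent of $N$. Discretizing $\theta$ adds $O(\log N)$ to the log-size. Any $c'\in(\alpha(1+\kappa),1)$ now works. □

## B Convergence Proofs

### B.1 Batch GP-FQI

*Proof of Lemma 1.* All statements below hold almost surely for large $N$, uniformly in $\tau\in[\tau_N,\tau_0]$.

(i) Put $[f]^2=|f|_N^2+\tau\|f\|_H^2$. Lemmas 3 and 4, with (A1) and (A2), give
$$\frac1{2C}\|f\|_\tau^2\le[f]^2\le2C\|f\|_\tau^2,\qquad |(M|f|)'|_N^2\le2C\|f\|_\tau^2. \tag{8}$$
The normal equation $[Sy]^2=\langle y,Sy\rangle_N$ then gives
$$\|Sy\|_\tau\le\sqrt{2C}|y|_N,\qquad \|Sy\|_\tau\le2C\sup_{g\in B_N}\langle y,g\rangle_N. \tag{9}$$

We also record an approximation bound. For $h\in H$, its projection on $H_N$ differs from $h$ by at most $\sqrt\beta\|h\|_H$ at every $z_t$. Using this projection as a competitor in (1) gives
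$$|Sh-h|_N^2+\tau\|Sh\|_H^2\le(\beta+\tau)\|h\|_H^2,$$
so $[Sh-h]^2\le8\tau_0\|h\|_H^2$. Hence for any bounded $g$,
$$\begin{aligned}\|Sg-h\|_\tau&\le\sqrt{2C}|g-h|_N+4\sqrt{C\tau_0}\|h\|_H,\\ D(Sg,g)&\le\sqrt2\|Sg-h\|_\tau+\|g-h\|+\sqrt{\tau_0}\|h\|_H.\end{aligned} \tag{10}$$

(ii) The noise $r_t+\gamma V^*(s_t')-Q^*(z_t)$ is bounded, and for $t>\ell$ it is centered given $\mathcal F_{t-1}$ and $z_t$. Lemma 3 and (9) give $\|Q^\circ-SQ^*\|_\tau\to0$.

Choose $h\in H$ with $\|h-Q^*\|\le\eta'$. By Lemma 3, both $|h-Q^*|_N$ and $|(M|h-Q^*|)'|_N$ are eventually at most $\sqrt{2C}\eta'$. By (8), (10) and the triangle inequality through $h$,
$$D(Q^\circ,Q^*)+\mathcal E=O\big(\eta'+\sqrt{\tau_0}\|h\|_H\big)+o(1),$$
with a constant depending only on $C$. Choose $\eta'$ first and then $\tau_0$.

(iii) Let $p(z,s')\le C$ be a jointly measurable transition density. Since $H$ is dense, there is a finite sum $\tilde p=\sum_i h_i\otimes b_i$, with $h_i\in H$ and $b_i\in L^2(\nu)$, such that the bounded function $e(z)=\|p(z,\cdot)-\tilde p(z,\cdot)\|$ has $\|e\|\le\eta'$. For $\|v\|\le1$, the function $h_v=\sum_i\langle b_i,v\rangle h_i$ satisfies
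$$|Pv-h_v|\le e,\qquad \|h_v\|_H\le\sum_i\|b_i\|\,\|h_i\|_H. \tag{11}$$
Eventually $|e|_N\le\sqrt{2C}\eta'$. Apply (10), choosing $\eta'$ first and then $\tau_0$. This yields
$$D(SPv,Pv)\le\tfrac\eta2\|v\|\qquad\text{for all }v\in L^2(\nu). \tag{12}$$

Now let $v$ be as in (iii), with $f\ne0$. Then $\|v\|\le\|f\|_\tau$, and $v/\|f\|_\tau$ belongs to a class in Lemma 4. Since $v'-Pv$ is conditionally centered, Lemma 3 and (9) give $D(S(v'-Pv),0)=o(1)\|f\|_\tau$, uniformly in $f$. Adding this to (12) proves (iii).

(iv) Normalize $\|f\|_\tau=1$. Put $b=\sigma^{-1/4}$ and $w=(M|f|-b)_+$. Then $w\le(M|f|)^2/b$, so $Pw\le C/b$. For $g\in B_N$, Cauchy–Schwarz and Lemmas 3 and 4 give
$$\tfrac12\langle y,g\rangle_N\le b\sqrt\sigma\,|g|_N+\langle w',|g|\rangle_N\le\big(b\sqrt\sigma+C/b\big)|g|_N+o(1).$$
By (8), the right side is at most $(1+C)\sqrt{2C}\sigma^{1/4}+o(1)$. Take $\sigma$ small and apply (9). □

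*Proof of Lemma 2.* We use induction on $\dim E$. The zero function needs only the pair $(0,\emptyset)$. By scaling, it remains to treat the unit sphere of $E$ in the sup norm.

Fix $g_0$ on this sphere, and choose $x>0$ so that $\{0<|g_0|\le x\}$ has measure at most $\varepsilon/2$. Every $g$ with $\|g-g_0\|_\infty<x$ has the sign of $g_0$ on $\{|g_0|>x\}$. The restrictions of $E$ to $\{g_0=0\}$ form a space of smaller dimension, so the induction hypothesis applies there with $\varepsilon/2$. Finitely many pairs therefore handle a neighborhood of $g_0$. Finitely many such neighborhoods cover the sphere. □

### B.2 Online GPQ

*Proof of Theorem 4.* Fix an admissible $\kappa$ and a small $\eta$. Let $\beta\le\tau_0$, with $\tau_0$ from Lemma 1. At time $N$ we have $\tau=\omega^2/N$, which eventually lies in $[\tau_N,\tau_0]$. Put
$$m_t=1+\max_{1\le i<t}\|Q_i\|_{\omega^2/i},\qquad v_t=MQ_{t-1}-V^*,\qquad \bar v_N=\frac1N\sum_{t\le N}v_t,$$
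with $m_1=1$. Both $m_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable. By (A3), with deterministic constants,
$$\|v_t\|=O(m_t),\qquad \|v_t\|_\infty+\|Q_{t-1}\|_\infty=O(t^{\alpha/2}m_t). \tag{13}$$
We first prove that almost surely
$$\sup_{f\in B_N}\Big|\frac1N\sum_{t\le N}f(z_t)\big(v_t(s_t')-P\bar v_N(z_t)\big)\Big|=o(m_N). \tag{14}$$
Since $m_t$ is nondecreasing, summation by parts gives, for any numbers $a_t$,
$$\Big|\sum_{t\le N}m_ta_t\Big|\le2m_N\max_{n\le N}\Big|\sum_{t\le n}a_t\Big|. \tag{15}$$

*Step 1: transition noise.* By (13) and (A1), the process $(v_t(s_t')-Pv_t(z_t))/m_t$ is thin. It is also conditionally centered. Lemma 3 and (15) let us replace $v_t(s_t')$ by $Pv_t(z_t)$ in (14), at a cost of $o(m_N)$.

*Step 2: slow variation.* For large $t$, $Q_t$ and $Q_{t-1}$ are minimizers over the same space. This space is $H$ if $\beta=0$, by the representer theorem, and the span of the final dictionary otherwise. Put $g=Q_t-Q_{t-1}$. Subtracting the two normal equations gives
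$$\sum_{i\le t}g(z_i)^2+\omega^2\|g\|_H^2=\big(y_t-Q_{t-1}(z_t)\big)g(z_t).$$
By (8), (13) and (A3), $\|g\|\le\|g\|_{\omega^2/t}=O(t^{\alpha-1}m_t)$. So for a fixed lag $j\ge\ell$, we have $\|Pv_t-Pv_{t-j}\|_\infty=o(m_t)$. Since $|f|_N\le\sqrt{2C}$, we may drop the first $j$ terms and replace $Pv_t$ by $Pv_{t-j}$, again at a cost of $o(m_N)$.

*Step 3: mixing.* The process $Pv_{t-j}(z_t)/m_{t-j}$ is bounded. Apply Lemma 3 with lag $j$, and then (15). This replaces $f(z_t)Pv_{t-j}(z_t)$ by its conditional mean given $\mathcal F_{t-j}$, at a cost of $o(m_N)$.

The conditional law of $z_t$ and the measure $\bar\mu$ both have densities at most $C$. By (A4), these densities differ by $O(\sqrt{\psi(j)})$ in $L^2(\mu)$. Hence, uniformly in $f\in B_N$,
$$\frac1N\sum_{t\le N}f(z_t)v_t(s_t')=\int f\,P\bar v_N\,d\bar\mu+O\big(\sqrt{\psi(j)}\,m_N\big)+o(m_N).$$
Since $j$ is arbitrary, the total error is $o(m_N)$.

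For a fixed $h\in H$, the same argument gives $\langle f,h\rangle_N-\int fh\,d\bar\mu\to0$ uniformly on $B_N$. By (11), with $\eta'$ arbitrarily small, this remains true with $Pv$ in place of $h$, uniformly over $\|v\|\le1$. As $\|\bar v_N\|=O(m_N)$, (14) follows.

*Step 4: the averaged recursion.* We have $Q_N=Q^\circ+\gamma S_N\big((v_t(s_t'))_t\big)$. Lemma 1(ii), (9), (12) and (14) give
$$\zeta_N:=D(Q_N,\,Q^*+\gamma P\bar v_N)\le\eta(1+\|\bar v_N\|)+o(m_N).$$
Put $x_t=|Q_t-Q^*|_P$ and $\bar x_N=N^{-1}\sum_{t=0}^{N-1}x_t$. Since $\|P\bar v_N\|_\infty\le\bar x_N$,
$$x_N\le\gamma\bar x_N+\sqrt C\zeta_N,\qquad D(Q_N,Q^*)\le\sqrt{|\mathcal A|}\,\bar x_N+\zeta_N. \tag{16}$$

Eventually $\zeta_N\le3\eta m_N/(1-\gamma)$. Induction in the first inequality of (16) then gives
$$x_N\le K_1+\frac{3\sqrt C\,\eta}{(1-\gamma)^2}\,m_N$$
for a finite random $K_1$. If $\eta$ is small in terms of $C$, $|\mathcal A|$ and $\gamma$, the second inequality gives $\|Q_N\|_{\omega^2/N}\le K_2+m_N/2$ for a finite random $K_2$. Thus $m_{N+1}\le\max(m_N,\,1+K_2+m_N/2)$, so $m_N$ is bounded.

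Therefore $b=\limsup_N\|Q_N-Q^*\|$ is finite, and $\limsup_N\zeta_N\le\eta(1+b)$. Taking upper limits in (16) gives
$$b\le\Big(1+\frac{\sqrt{C|\mathcal A|}}{1-\gamma}\Big)\eta(1+b).$$
For small $\eta$ this implies $b\le\varepsilon$. When $\beta=0$, every small $\eta$ is allowed, so $b=0$. □

## References

[1] T. Adams and A. Nobel. Uniform approximation of Vapnik–Chervonenkis classes. *Bernoulli*, 2012.

[2] P. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

[3] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[4] G. Chowdhary, M. Liu, R. Grande, T. Walsh, J. How, and L. Carin. Off-policy reinforcement learning with Gaussian processes. *IEEE/CAA Journal of Automatica Sinica*, 2014.

[5] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 2009.

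[6] A. Farahmand, M. Ghavamzadeh, C. Szepesvári, and S. Mannor. Regularized fitted Q-iteration for planning in continuous-space Markovian decision problems. In *American Control Conference*, 2009.

[7] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

[8] G. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

[9] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, and A. Gretton. Modelling transition dynamics in MDPs with RKHS embeddings. In *ICML*, 2012.

[10] G. Lin, R. Miao, and X. Zhang. Finite-sample theory for fitted Q-iteration when actions are functions. arXiv:2609.36390, 2026.

[11] G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. In *NeurIPS*, 2022.

[12] F. Melo, S. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. In *ICML*, 2008.

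[13] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

[14] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[15] M. Seeger, C. Williams, and N. Lawrence. Fast forward selection to speed up sparse Gaussian process regression. In *AISTATS*, 2003.

[16] L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927, 2026.

[17] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[18] H. Yang, H.-D. Lim, and D. Lee. Periodic regularized Q-learning. arXiv:2602.03301, 2026.

[19] S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, and S. Vakili. Sample complexity of kernel-based Q-learning. In *AISTATS*, 2023.

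[20] S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. In *ICML*, 2021.

[21] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
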